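# Optimal confidence in data-driven multi-agent optimization and the k-set problem

Claude

*Autonomous unpublished manuscript*

**Keywords:** Data-driven optimization; Uncertain systems; Multi-agent mixed-integer optimization; Sample complexity; k-sets

## Abstract

We study how far a-priori feasibility guarantees for multi-agent mixed-integer programs with sampled linear local constraints can be sharpened when they must cover every feasible solution. Each of $m$ agents has $n$ continuous variables and $N$ samples, and $\varepsilon<1/2$ is the violation level. For fixed problem dimensions and fixed $\varepsilon$, the smallest valid confidence parameter has exact order $N^{mn}(1-\varepsilon/m)^{mN}$ with private datasets and $N^{mn}(1-\varepsilon)^N$ with a common dataset.

We then assume that $n\ge2$ and that each agent has one uncertain inequality, which can be satisfied robustly for every value of its discrete variables. For one agent, the optimal parameter is $N^{n-1+o(1)}(1-\varepsilon)^N$ if and only if the k-set conjecture holds in $\mathbb R^n$, and it is never $O(N^{n-1}(1-\varepsilon)^N)$. For $n=2,3$ and any fixed $m$, the same conjecture governs the second-order term of the sample size as $\varepsilon\to0$. At fixed $\varepsilon$, the obstruction disappears with sufficiently many agents whose uncertainties are independent (two if $n=2$). The order is then exactly $N^{mn-1}(1-\varepsilon)^N$, as for the optimum of a convex scenario program.

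## 1. Introduction

This paper concerns the number of uncertainty samples that cooperating agents need before any decision compatible with those samples can be trusted. The question arises when a large mixed-integer program is solved by decomposition, as in the coordination of distributed energy resources. Decentralized algorithms such as that of Falsone, Margellos, and Prandini (2019) return a feasible but possibly sub-optimal solution, which motivates guarantees for the whole feasible set.

For the *optimal* solution of a convex program with $d$ variables and $N$ sampled constraints, the answer is known exactly. Under existence and uniqueness assumptions, the probability that its violation probability exceeds $\varepsilon$ is at most

$$\sum_{j=0}^{d-1}\binom Nj\varepsilon^j(1-\varepsilon)^{N-j}=\Theta\big(N^{d-1}(1-\varepsilon)^N\big), \tag{1}$$

and this bound is attained (Campi & Garatti, 2008). Garatti et al. (2026) extend scenario theory to several datasets, for decision maps that satisfy consistency and non-degeneracy conditions. An arbitrary feasible solution is not covered by these results.

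Guarantees for all feasible solutions are either a-posteriori (Pantazis, Fele, & Margellos, 2022) or based on statistical learning theory (Alamo, Tempo, & Camacho, 2009). For multi-agent problems, a-priori bounds were derived by Falsone, Molinari, and Prandini (2020) for a common dataset and by Manieri, Falsone, and Prandini (2023) for private datasets. The latter bound the failure probability of each agent by a polynomial in $N$ times $e^{-N\varepsilon/4}$, and then divide $\varepsilon$ among the agents.

It is classical that the factor $1/4$ can be removed at the cost of a larger polynomial (Shawe-Taylor, Anthony, & Biggs, 1993). For halfspaces, the worst-case error of a consistent hypothesis is known up to a constant factor (Kontorovich & Larsen, n.d.). These results do not identify the optimal polynomial, which determines the second-order term of the sample size.

In this paper, we determine this polynomial for the class of Manieri et al. (2023) at fixed dimensions and fixed $\varepsilon$ (Theorem 2). We also ask whether robust feasibility makes all feasible solutions obey a bound of the order (1). With one uncertain inequality per agent and at least two continuous variables, the answer depends on the number of agents.

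- For one agent the answer is no. The exponent of the loss lies between the excess exponent of the k-set problem and twice that exponent (Theorem 1).
- For sufficiently many agents with independent uncertainties the answer is yes (Theorem 3).

The upper bounds combine a ghost sample with the sampling lemma of linear programming (Calafiore & Campi, 2005; Gärtner & Welzl, 2001). This reduces the problem to the law of the mass cut off by a hyperplane through $n$ random points, an object studied for other purposes by Bárány and Steiger (1994) and Wagner and Welzl (2001). Our planar estimate adapts the argument of Dey (1998). The replication step in our lower bound follows Edelsbrunner and Welzl (1985).

Section 2 states the problem and the geometric results we use. Section 3 proves the three theorems, Section 4 translates them into sample sizes, and Section 5 lists what remains open.

**Notation.** The symbols $c,C$ denote positive constants that may change from line to line and never depend on $N$ or on the distribution. We write $|E|$ for cardinality or Lebesgue measure, and $(N)_n=N(N-1)\cdots(N-n+1)$. All maps are Borel and probability spaces are complete.

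## 2. Problem setting and worst-case failure probability

Agent $i=1,\dots,m$ decides $x_i=(y_i,z_i)$, where $y_i\in\mathbb R^n$ and $z_i$ ranges over at most $k_d$ integer vectors. Its local constraint set

$$X_i(\delta)=\{x_i:\ D_i(\delta)x_i\le d_i(\delta)\}$$

depends on a random vector $\delta$ with unknown law $\mathbb P$. We call these inequalities *rows*, and we let $k_c\ge1$ bound the number of rows that involve $y_i$. All deterministic constraints, local or global, are collected in $v(x)\le0$.

Given datasets $\mathcal D_i$ of $N$ independent samples each, the agents consider

$$\min_x J(x)\quad\text{subject to}\quad v(x)\le0,\qquad x_i\in\mathcal X_i=\bigcap_{\delta\in\mathcal D_i}X_i(\delta),\quad i=1,\dots,m. \tag{2}$$

The local and joint violation probabilities are

$$V_i(x_i)=\mathbb P\{x_i\notin X_i(\delta)\},\qquad V(x)=\mathbb P\{\exists i:\ x_i\notin X_i(\delta)\}.$$

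We say that *failure* occurs if (2) has a feasible solution with $V(x)>\varepsilon$. Throughout, $0<\varepsilon<1/2$.

Following Manieri et al. (2023), we distinguish three cases.

- **Private datasets:** $\mathcal D_1,\dots,\mathcal D_m$ are independent.
- **Common dataset:** $\mathcal D_1=\dots=\mathcal D_m$.
- **Independent local uncertainty:** $\delta$ has independent blocks, and $X_i$ depends only on the $i$th block. Private and common datasets then induce the same law of (2).

Let $\beta_{\rm p}$, $\beta_{\rm c}$ and $\beta_{\rm ind}$ be the suprema of the failure probability over all instances with the given $m,n,k_c,k_d$. They are the smallest confidence parameters that a distribution-free guarantee can state. Note that $\beta_{\rm ind}\le\min\{\beta_{\rm p},\beta_{\rm c}\}$.

A superscript "rob" restricts the supremum to instances satisfying the following assumption. For $m=1$ the three cases coincide, and we write $\beta^{\rm rob}$.

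**Assumption 1.** We have $k_c=1$, and for every $i$ and every $z_i$ there is $y_i^0$ with $V_i(y_i^0,z_i)=0$.

We next recall the k-set problem, for $n\ge2$. A *$j$-set* of a finite set in $\mathbb R^n$ is a subset of $j$ points that a hyperplane strictly separates from the others. Let $h_n(M)$ be the largest number of $j$-sets of an $M$-point set, maximized also over $j$, and define

$$\gamma_n=\limsup_{M\to\infty}\frac{\ln h_n(M)}{\ln M}-(n-1).$$

By the *k-set conjecture* in $\mathbb R^n$ we mean the statement $\gamma_n=0$. The planar case is due to Erdős, Lovász, Simmons, and Straus (1973).

For points in general position, a *$j$-facet* is an oriented simplex spanned by $n$ of the points with exactly $j$ points on its positive side. We use the following published results, in which the constants depend on $n$. See also Matoušek (2002, Chapters 9 and 11).

**(F1)** For large $M$, $h_n(M)\ge M^{n-1}e^{c\sqrt{\ln M}}$ (Tóth, 2001). Moreover, $\gamma_n<1$ (Alon, Bárány, Füredi, & Kleitman, 1992).

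**(F2)** A set of $M$ points has at most $Ch_n(M)$ $j$-facets. Consequently, for $\gamma_n<\gamma<1$ it has at most $C_\gamma M^{\lfloor n/2\rfloor}(j+1)^{\lceil n/2\rceil-1+\gamma}$ $j$-facets (Agarwal, Aronov, Chan, & Sharir, 1998; Matoušek, 2002, Theorem 11.1.1).

**(F3)** There is $s_n\ge2$ with the following property. Given $\rho\binom Mn$ full-dimensional simplices spanned by $M$ points in general position in $\mathbb R^{n-1}$, some point is interior to at least $c\rho^{s_n}M^n-CM^{n-1}$ of them (Alon et al., 1992).

**(F4)** A line crosses transversally the relative interiors of at most $2\binom{j+n-1}{n-1}$ $j$-facets (Welzl, 2001).

**(F5)** In a simple arrangement of $M$ lines, at most $CM(j+1)$ vertices have at most $j$ lines below them (Alon & Győri, 1986). A straight-line graph with $M$ vertices and $q\ge4M$ edges has at least $cq^3/M^2$ crossings (Ajtai, Chvátal, Newborn, & Szemerédi, 1982).

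## 3. Optimal feasibility guarantees

Section 3.1 reduces the upper bounds to a statement about vertices. We then treat one agent in Section 3.2, the general problem in Section 3.3, and independent uncertainties in Section 3.4.

### 3.1. Reduction to vertices

Call an instance *regular* if it has no discrete variables and no deterministic constraints, and the coefficients of the $k_c$ rows of each agent have a joint density. Under Assumption 1, we require instead that the row of agent $i$ be $a_i^\top y_i\le1$, where $a_i$ has a density.

**Lemma 1.** *In each case, with or without Assumption 1, the worst-case failure probability is at most $k_d^m$ times its supremum over regular instances.*

**Proof.** Dropping $v(x)\le0$ can only enlarge the failure event. By a union bound we may fix $z_1,\dots,z_m$. If a scenario excludes $z_i$ through a purely discrete row, we replace one of its rows involving $y_i$ by $0\le-1$. The purely discrete rows can then be deleted.

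Replace each row $a^\top y\le d$ by

$$(a+\eta^2\xi)^\top y\le d+\eta(1+\xi_0).$$

Here $\xi$ is uniform on the unit ball and $\xi_0$ is uniform on $[0,1]$. These variables are independent across rows and are appended to the uncertainty of the agent.

Fix $y$. A row satisfied by $y$ remains satisfied when $\eta\|y\|\le1$, and a violated row remains violated for small $\eta$. By Fatou's lemma, the lower limit of the perturbed violation probability of $y$ is at least $V(y)$. A point witnessing failure therefore witnesses failure of the perturbed instance for all small $\eta$. A second application of Fatou's lemma bounds the original failure probability by the lower limit of the perturbed ones.

Under Assumption 1, first translate $y_i^0$ to the origin, so that $d\ge0$ almost surely. Then divide each perturbed row by its positive right-hand side. □

Consider a regular instance with $N\ge mn$, and set $w=2mn/N$. Give each agent an independent ghost dataset $\mathcal D_i'$ of size $N$.

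A *candidate* is a choice, for every agent, of $n$ rows from $\mathcal D_i\cup\mathcal D_i'$. We identify it with the almost surely unique point $\bar y$ at which these rows hold with equality. There are $\binom{2k_cN}{n}^m$ candidates.

Conditionally on the scenarios that define it, a candidate belongs to $\prod_i\mathcal X_i$ with probability at most

$$\prod_i\big(1-V_i(\bar y_i)\big)^{N-n}\ \ \text{(private)},\qquad \big(1-V(\bar y)\big)^{N-mn}\ \ \text{(common)}. \tag{3}$$

**Lemma 2.** *For almost every realization of the datasets and every $y\in\prod_i\mathcal X_i$, the following holds with probability at least $1/2$ over the ghost datasets. Some candidate $\bar y\in\prod_i\mathcal X_i$ satisfies $|V(\bar y)-V(y)|\le w$.*

**Proof.** For a scenario $\delta$, orient each row of agent $i$ so that it is satisfied by $y_i$. Let $C_i(\delta)$ be the resulting polyhedron.

Choose $n$ rows of $\mathcal D_i$. Their linear forms are independent and bounded above on $\mathcal X_i$. Let $\bar y_i$ be their lexicographic maximizer over the polyhedron

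$$\mathcal X_i\cap\bigcap_{\delta\in\mathcal D_i'}C_i(\delta),$$

which contains $y_i$. The maximizer exists and is a vertex, so $\bar y$ is a feasible candidate.

Now consider $N+1$ ghost scenarios. The points lexicographically larger than the maximizer form a convex set. By Helly's theorem, at most $n$ of the ghost scenarios, together with $\mathcal X_i$, suffice to exclude this set. Hence at most $n$ of them change the maximizer when removed, and exchangeability gives

$$\mathbb E\,\mathbb P\{\delta:\ \bar y_i\notin C_i(\delta)\}\le\frac n{N+1}.$$

Up to a null set of scenarios, $y_i$ and $\bar y_i$ violate the same rows whenever $\bar y_i\in C_i(\delta)$. Summing over $i$ and applying Markov's inequality concludes the proof. □

Suppose in addition that Assumption 1 holds and the local uncertainties are independent. Then $V$ is continuous, $V(0)=0$, and $\prod_i\mathcal X_i$ is a convex set containing the origin. Failure thus provides a feasible $y$ with $V(y)=\varepsilon$ exactly.

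Let $U_i$ be the value of $V_i$ at the intersection of $n$ independent rows of agent $i$. The $U_i$ are independent. By Lemma 2 and (3), the failure probability is at most

$$2\binom{2N}{n}^m(1-\varepsilon+w)^{N-n}\Pr\Big\{\Big|1-\prod_i(1-U_i)-\varepsilon\Big|\le w\Big\}.$$

Since $\varepsilon<1/2$ and $Nw=2mn$, this is at most

$$C\,N^{mn}(1-\varepsilon)^N\Pr\Big\{\Big|1-\prod_i(1-U_i)-\varepsilon\Big|\le w\Big\}, \tag{4}$$

where $C$ depends only on $m$ and $n$.

### 3.2. Local feasibility guarantees

By (4), we must understand how strongly a variable $U_i$ can concentrate. We drop the index $i$ and view each row $a^\top y\le1$ as a point $a\in\mathbb R^n$.

If $n$ rows meet at $\bar y$, their points lie on the hyperplane $\{a:a^\top\bar y=1\}$, and $U$ is the mass of its positive side. If $\bar y$ violates exactly $j$ rows of a sample, these $n$ points span a $j$-facet of the sample.

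**Lemma 3.** *Let $n\ge2$ and let $a$ have a density.*

*(i) If $\theta>2\gamma_n$ and $0<s\le u\le1/2$, then*

$$\Pr\{|U-u|\le s\}\le C\,u^{\lceil n/2\rceil}(s/u)^{1-\theta},$$

*where $C$ depends only on $n$ and $\theta$.*

*(ii) If $E$ is a finite union of bounded open intervals, then*

$$\Pr\{U\in E\}\le C|E|^{\alpha_n},$$

*where $\alpha_2=2/3$, $\alpha_n=1/s_n$ for $n\ge3$, and $C$ depends only on $n$. If $n=2$ and $E\subset(0,u)$, the bound improves to $Cu^{1/3}|E|^{2/3}$.*

**Proof.** (i) By (F1) we may assume $\theta<2$. Put $\tau=u/s\ge1$ and draw $M=n+\lceil\tau^2/u\rceil$ points.

Condition on $n$ of them for which $|U-u|\le s$. The number $j$ of other points on the positive side is binomial. Its mean is within $\tau+1$ of $(M-n)u$, and its variance is at most $3\tau^2$. By Chebyshev's inequality, with probability at least $1/2$ the number $j$ belongs to a fixed set of $O(\tau)$ integers, all of size $O(\tau^2)$.

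Counting facets with (F2) and $\gamma=\theta/2$ gives

$$\frac12\binom Mn\Pr\{|U-u|\le s\}\le C\tau\,M^{\lfloor n/2\rfloor}\tau^{2\lceil n/2\rceil-2+\theta}.$$

Since $M\ge\tau^2/u$, the claim follows.

(ii) Draw $M$ points and put $\mathcal J=\{j\ge0:\ j/M\in E\}$, so that $|\mathcal J|/M\le|E|+o(1)$. Let $q$ be the number of simplices that, with some orientation, are $j$-facets with $j\in\mathcal J$. Since $E$ is open, the law of large numbers gives

$$\Pr\{U\in E\}\le\liminf_{M\to\infty}\ \mathbb E[q]\Big/\binom Mn. \tag{5}$$

Write $q=\rho\binom Mn$ and project along a generic direction. By (F3), some line crosses the relative interiors of at least $c\rho^{s_n}M^n-CM^{n-1}$ of these simplices. By (F4), it crosses at most $C|\mathcal J|M^{n-1}$ of them. Hence $\rho^{s_n}\le C(|\mathcal J|+1)/M$, and (5) proves the claim for $n\ge3$.

For $n=2$, both claims follow from (5) once we show, for nonempty $\mathcal J$, that

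$$q\le CM(j^*+1)^{1/3}|\mathcal J|^{2/3},\qquad j^*=\max\mathcal J. \tag{6}$$

By symmetry, it suffices to count segments with exactly $j\in\mathcal J$ points below their line. Associate with a point $p=(p_1,p_2)$ the line $\ell_p(\sigma)=p_2-p_1\sigma$. These segments then correspond to the vertices of the line arrangement that have exactly $j$ lines below them.

For each $j\in\mathcal J$, follow the $j+1$ lowest lines from left to right, switching line at every vertex with exactly $j$ lines below it. This produces $j+1$ concave chains whose corners are exactly those vertices. Each vertex of the arrangement lies on at most $2|\mathcal J|$ chains in total, and on none if more than $j^*$ lines pass below it.

Suppose that two segments cross at a point $o$. Then $\ell_o$ passes through the two corresponding corners, with slope strictly between the adjacent slopes at each. It therefore supports two different chains from above and touches each of them only at that corner.

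Between the two corners, the chains change order. Their first meeting in that interval is a vertex of the arrangement, and we charge the crossing to this vertex and this pair of chains. For a fixed pair, distinct common supporting lines have contact intervals with disjoint interiors, so no charge is repeated.

By (F5), there are at most $CM(j^*+1)|\mathcal J|^2$ crossings. The crossing inequality in (F5) now gives (6). □

We can now relate the optimal local guarantee to the k-set problem.

**Theorem 1.** *Let $m=1$, $n\ge2$ and $t=\varepsilon N\ge4n$. For every integer $1\le M\le t/\ln t$,*

$$\beta^{\rm rob}\ge1-\exp\Big(-\frac{h_n(M)}{16\varepsilon}(1-\varepsilon)^N\Big). \tag{7}$$

*For every $\theta>2\gamma_n$, and also for $\theta=1/3$ if $n=2$,*

$$\beta^{\rm rob}\le Ck_d\,\varepsilon^{-\lfloor n/2\rfloor}\,t^{\,n-1+\theta}(1-\varepsilon)^N, \tag{8}$$

*where $C$ depends only on $n$ and $\theta$.*

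*In particular, fix $\varepsilon$ and $k_d$, and let $Q_N=\beta^{\rm rob}/\big(N^{n-1}(1-\varepsilon)^N\big)$. Then $Q_N\to\infty$ and*

$$\gamma_n\le\limsup_{N\to\infty}\frac{\ln Q_N}{\ln N}\le2\gamma_n. \tag{9}$$

*Thus $Q_N=N^{o(1)}$ if and only if the k-set conjecture holds in $\mathbb R^n$.*

**Proof.** Here $w=2n/N\le\varepsilon/2$. Inequality (8) follows from Lemma 1, (4) and Lemma 3(i) with $u=\varepsilon$ and $s=w$. For $n=2$ and $\theta=1/3$, use Lemma 3(ii) with $E=(\varepsilon-2w,\varepsilon+2w)$.

To prove (7), take $M$ points with $h_n(M)$ $j$-sets, and write points as $(a',a_n)$ with $a_n\in\mathbb R$. After a reflection, at least half of these sets are cut off by halfspaces $\{a_n>\ell(a')\}$ with $\ell$ affine. Select one such halfspace for each set. Add a *padding point* high enough to belong to all selected halfspaces.

Apply the map $(a',a_n)\mapsto(\eta a',1+\eta^2a_n)$. As $\eta\to0$, all points approach $(0,1)$, and all selected halfspaces approach $\{a_n>1\}$.

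Fix $\varepsilon'\in(\varepsilon,1/2)$ and put $G=\lfloor1/(2\varepsilon')\rfloor\ge1/(4\varepsilon')$. Place rotated copies of the configuration at $G$ distinct points of the unit sphere. For small $\eta$, the closure of a selected halfspace contains neither the origin nor any point of another copy. Each selected halfspace therefore has the form $\{a:a^\top y>1\}$ for some decision $y$.

In each copy, give mass $\varepsilon'/M$ to each original point and mass $\varepsilon'(1-j/M)$ to the padding point. The total is at most $2G\varepsilon'\le1$, and we put the remaining mass at the origin. The row $a^\top y\le1$ satisfies Assumption 1 with $y^0=0$. Every selected halfspace has mass $\varepsilon'>\varepsilon$, so failure occurs as soon as one of them contains no sample.

A given selected halfspace is missed with probability $(1-\varepsilon')^N$. Conditionally on this, each other original point of its copy is missed with probability at most $e^{-t/M}\le1/t$. All of these points are thus sampled with conditional probability at least $1-M/t\ge1/2$. In that event, the unsampled original points of the copy are exactly the given $j$-set.

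These events are disjoint for distinct $j$-sets. Hence each copy causes failure with probability at least

$$\tfrac14h_n(M)(1-\varepsilon')^N.$$

The event that a copy causes no failure is increasing in the sample counts of its own points. Multinomial counts are negatively associated (Dubhashi & Ranjan, 1998), so the probability that no copy causes failure is at most

$$\exp\big(-\tfrac G4h_n(M)(1-\varepsilon')^N\big).$$

Letting $\varepsilon'\downarrow\varepsilon$ gives (7).

Finally, fix $\varepsilon$ and take $M=\lfloor t/\ln t\rfloor$, which runs through all large integers as $N$ grows. Then (7) gives $Q_N\ge c\,h_n(M)/N^{n-1}$. This yields the first inequality in (9) and, by (F1), $Q_N\to\infty$. The second inequality follows from (8). □

Already for two variables and one uncertain inequality, the prefactor of $(1-\varepsilon)^N$ therefore lies between $Ne^{c\sqrt{\ln N}}$ and $CN^{4/3}$ for large $N$. A guarantee with prefactor $O(N^{1+\theta})$ would prove that $\gamma_2\le\theta$.

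### 3.3. Global feasibility guarantees

We now drop Assumption 1 and consider the full class of Manieri et al. (2023).

**Theorem 2.** *For fixed $m,n,k_c,k_d\ge1$ and fixed $\varepsilon$, as $N\to\infty$,*

$$\beta_{\rm p}=\Theta\big(N^{mn}(1-\varepsilon/m)^{mN}\big),\qquad \beta_{\rm c},\ \beta_{\rm ind}=\Theta\big(N^{mn}(1-\varepsilon)^N\big).$$

*More explicitly, for $N\ge mn$,*

$$\beta_{\rm p}\le2k_d^m\binom{2k_cN}{n}^m\Big(1-\frac{\varepsilon-2mn/N}{m}\Big)^{m(N-n)}. \tag{10}$$

**Proof.** By Lemma 1, it suffices to consider regular instances for the upper bounds. By Lemma 2, the failure probability is at most twice the probability that some feasible candidate has $V(\bar y)>\varepsilon-w$.

For such a candidate, $\sum_iV_i(\bar y_i)>\varepsilon-w$. The first bound in (3) and the arithmetic–geometric mean inequality give (10). The second bound in (3) gives

$$\beta_{\rm ind}\le\beta_{\rm c}\le2k_d^m\binom{2k_cN}{n}^m(1-\varepsilon+w)^{N-mn}.$$

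Since $Nw$ is constant, these bounds have the stated orders.

For the lower bounds, restrict $y_i$ to $[0,1]^n$. With probability $2\varepsilon_1$ the row of agent $i$ is *active*, and otherwise it is trivial. An active row is $[y_i]_r\le\xi$ or $[y_i]_r\ge\xi$, where the direction, the coordinate $r$ and the threshold $\xi\in[0,1]$ are independent and uniform. Every point of the cube has $V_i=\varepsilon_1$.

Choose an ordered list of $n$ samples. With probability $(\varepsilon_1/n)^n$, its $r$th member is an active lower bound on coordinate $r$ for every $r$. The point defined by these bounds is then feasible with probability $(1-\varepsilon_1)^{N-n}$, in which case it is the lower corner of the feasible box.

These events are almost surely disjoint for distinct lists. The local problem is therefore feasible with probability at least

$$(N)_n(\varepsilon_1/n)^n(1-\varepsilon_1)^{N-n}. \tag{11}$$

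For $\beta_{\rm ind}$, and hence for $\beta_{\rm c}$, let the agents have independent rows and let $\varepsilon_1\downarrow1-(1-\varepsilon)^{1/m}$. For $\beta_{\rm p}$, let each scenario activate at most one agent, so that $V=m\varepsilon_1$, and let $\varepsilon_1\downarrow\varepsilon/m$.

In both cases every point has $V>\varepsilon$, and the local feasible sets are independent. The $m$th power of (11) gives the required lower bounds. □

These instances can be given a robustly feasible solution by adding one binary variable that switches the row off. This is why Assumption 1 is imposed for *every* value of the discrete variables.

### 3.4. Independent local uncertainty case

Theorem 1 exploits the possibility that $U$ concentrates sharply near one value. With independent uncertainties, (4) involves a product of independent variables instead. The next result shows that enough factors rule out such concentration.

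**Theorem 3.** *Let $n\ge2$ and $m>1/\alpha_n$, with $\alpha_n$ as in Lemma 3. For $n=2$, this means $m\ge2$. For fixed $m,n,k_d$ and $\varepsilon$, as $N\to\infty$,*

$$\beta^{\rm rob}_{\rm ind}=\Theta\big(N^{mn-1}(1-\varepsilon)^N\big).$$

**Proof.** Consider a regular instance and write $\alpha=\alpha_n$. The bound $\Pr\{U_i\in E\}\le C|E|^\alpha$ extends to open sets by monotone convergence, and to Borel sets by outer regularity. Thus $U_i$ has a density $f_i$ on $[0,1]$.

Applying the bound to $E=\{f_i>s\}$ gives $s|E|\le C|E|^\alpha$, that is,

$$|\{f_i>s\}|\le(C/s)^{1/(1-\alpha)}.$$

Put $p=m/(m-1)$. The condition $m\alpha>1$ is equivalent to $p<1/(1-\alpha)$, so $\|f_i\|_p\le C$ uniformly over instances.

The density $g_i$ of $-\ln(1-U_i)$ satisfies

$$\|g_i\|_p^p=\int_0^1f_i(u)^p(1-u)^{p-1}\,du\le\|f_i\|_p^p.$$

Since $m/p=m-1$, Young's inequality gives

$$\|g_1*\dots*g_m\|_\infty\le\prod_i\|g_i\|_p\le C.$$

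For $w\le1/4$, the event in (4) confines $-\sum_i\ln(1-U_i)$ to an interval of length at most $8w$. Its probability is therefore $O(1/N)$. Together with Lemma 1, this proves the upper bound.

For the lower bound, give the agents independent rows $[y_i]_r\le\xi$, with $r$ uniform on $\{1,\dots,n\}$ and $\xi$ uniform on $[0,1]$. The origin is robustly feasible. On the unit cube,

$$1-V(y)=\prod_i\Big(1-\frac1n\sum_r[y_i]_r\Big).$$

Counting the lists of samples that define the upper corner of each feasible set, as in (11), bounds the failure probability from below by

$$\big((N)_n\,n^{-n}\big)^m\;\mathbb E\big[(1-V(Y))^{N-n}\,\mathbf 1\{V(Y)>\varepsilon\}\big],$$

where $Y$ is uniform on $[0,1]^{mn}$.

The smooth function $V$ takes the value $\varepsilon$ at an interior point of the cube where its gradient is nonzero. Hence $\Pr\{\varepsilon<V(Y)\le\varepsilon+1/N\}\ge c/N$. The expectation is therefore at least $cN^{-1}(1-\varepsilon)^N$, which concludes the proof. □

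The order in Theorem 3 is that of (1) with $d=mn$. In this setting, certifying every feasible solution costs only a constant factor in the worst-case confidence parameter, compared with certifying the optimum. By Theorem 1, this is false for a single agent.

## 4. Comparison with existing sample sizes

Let $N^\star(\varepsilon,\beta)$ be the smallest integer such that the worst-case failure probability is at most $\beta$ for all $N\ge N^\star$. Manieri et al. (2023, Eq. (35)) show that, for private datasets, it suffices to take

$$N\ge\frac{5m}{\varepsilon}\Big[2n\log_2(4ek_c)\ln\frac{40m}{\varepsilon}+\ln\frac{4m}{\beta}+\ln k_d\Big]. \tag{12}$$

Consider first $\beta\to0$ with all other parameters fixed. Inverting Theorem 2 gives

$$N^\star=\frac1I\Big[\ln\frac1\beta+mn\ln\ln\frac1\beta+O(1)\Big].$$

Here $I=-m\ln(1-\varepsilon/m)$ for private datasets and $I=-\ln(1-\varepsilon)$ in the other two cases. In the setting of Theorem 3, the coefficient $mn$ becomes $mn-1$.

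The coefficient $5m/\varepsilon$ of $\ln(1/\beta)$ in (12) can thus be reduced to $1/I\le1/\varepsilon$, and no further. In this limit, private datasets need more samples per agent than a common dataset whenever $m\ge2$. The limiting ratio is at most $-\ln(1-\varepsilon)/\varepsilon$, whatever the number of agents.

The gain is also visible at finite sizes. Take the numerical example of Manieri et al. (2023), with $m=100$, $n=10$, $k_c=15$, $k_d=32$, $\varepsilon=0.01$ and $\beta=10^{-6}$. Condition (12) asks for about $9.6\cdot10^7$ samples per agent, while (10) is already below $\beta$ at $N=1.9\cdot10^6$.

Consider next $\varepsilon\to0$ with $\beta$ fixed. Here the k-set problem appears for every number of agents.

**Corollary 1.** *Fix $n\in\{2,3\}$, $m$, $k_d$ and $\beta\in(0,1)$. Consider instances satisfying Assumption 1 in any of the three cases. Put $\Lambda=\ln(1/\varepsilon)$ and define $R(\varepsilon)$ by*

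$$N^\star=\frac m\varepsilon\big[\Lambda+(n-1)\ln\Lambda+R(\varepsilon)\big].$$

*Then $R(\varepsilon)\ge c\sqrt{\ln\Lambda}$ for small $\varepsilon$, and*

$$\gamma_n\le\limsup_{\varepsilon\to0}\frac{R(\varepsilon)}{\ln\Lambda}\le2\gamma_n.$$

*In particular, $R(\varepsilon)=o(\ln\Lambda)$ if and only if the k-set conjecture holds in $\mathbb R^n$. For $n=2$, we also have $R(\varepsilon)\le\frac13\ln\Lambda+C$ for small $\varepsilon$.*

**Proof.** Failure implies that some agent has a feasible point with $V_i>\varepsilon/m$. By (8), with $t=\varepsilon N/m$, this has probability at most $C\varepsilon^{-1}t^{n-1+\theta}e^{-t}$. The latter is at most $\beta$ whenever $t\ge\Lambda+(n-1+\theta)\ln\Lambda+C$, which proves the upper bounds.

For the lower bounds, put

$$M=\lfloor\Lambda/\ln\Lambda\rfloor,\qquad N=\Big\lfloor\frac m\varepsilon\big(\Lambda+\ln h_n(M)-B\big)\Big\rfloor,\qquad \varepsilon_1=1-(1-\varepsilon)^{1/m},$$

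where $B$ is a constant. For small $\varepsilon$ we have $\varepsilon_1N\ge\Lambda$, so this $M$ is admissible in (7) at level $\varepsilon_1$. Since $\varepsilon^2N\to0$, we also have

$$(1-\varepsilon_1)^N=(1-\varepsilon)^{N/m}\ge\frac{\varepsilon e^B}{2h_n(M)}.$$

As $\varepsilon_1\le\varepsilon$, the right-hand side of (7) is at least $1-\exp(-e^B/32)$.

Give the agents independent copies of an instance approaching this bound. For large $B$, the probability that all of them have a feasible point with $V_i>\varepsilon_1$ exceeds $\beta$. These points jointly satisfy $V>\varepsilon$. Hence

$$R(\varepsilon)\ge\ln h_n(M)-(n-1)\ln\Lambda-B.$$

The claims follow from (F1) and the definition of $\gamma_n$, because $M$ runs through all large integers and $\ln M=\ln\Lambda-\ln\ln\Lambda+o(1)$. □

## 5. Conclusions

For fixed dimensions and violation level, we determined up to a constant factor the best confidence that can be guaranteed for all feasible solutions of a data-driven multi-agent mixed-integer program with linear local constraints. With one uncertain inequality that is robustly feasible for every discrete choice, the optimal single-agent guarantee is tied in both directions to the k-set problem. With enough independent agents, it has the same order as the guarantee for the optimum of a convex scenario program.

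Our results do not decide the k-set conjecture, and they leave a factor of two between the exponents in (9). Corollary 1 is limited to $n=2,3$. Under Assumption 1, we have not determined the exact prefactor for dependent local uncertainties, or for few independent agents when $n\ge3$. Robustly feasible problems with several uncertain inequalities per agent also remain open.

## References

Agarwal, P. K., Aronov, B., Chan, T. M., & Sharir, M. (1998). On levels in arrangements of lines, segments, planes, and triangles. *Discrete & Computational Geometry*, 19, 315–331.

Ajtai, M., Chvátal, V., Newborn, M., & Szemerédi, E. (1982). Crossing-free subgraphs. *Annals of Discrete Mathematics*, 12, 9–12.

Alamo, T., Tempo, R., & Camacho, E. (2009). Randomized strategies for probabilistic solutions of uncertain feasibility and optimization problems. *IEEE Transactions on Automatic Control*, 54, 2545–2559.

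Alon, N., Bárány, I., Füredi, Z., & Kleitman, D. (1992). Point selections and weak ε-nets for convex hulls. *Combinatorics, Probability and Computing*, 1, 189–200.

Alon, N., & Győri, E. (1986). The number of small semispaces of a finite set of points in the plane. *Journal of Combinatorial Theory A*, 41, 154–157.

Bárány, I., & Steiger, W. (1994). On the expected number of k-sets. *Discrete & Computational Geometry*, 11, 243–263.

Calafiore, G., & Campi, M. C. (2005). Uncertain convex programs: Randomized solutions and confidence levels. *Mathematical Programming*, 102, 25–46.

Campi, M. C., & Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 19, 1211–1230.

Dey, T. K. (1998). Improved bounds for planar k-sets and related problems. *Discrete & Computational Geometry*, 19, 373–382.

Dubhashi, D., & Ranjan, D. (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13, 99–124.

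Edelsbrunner, H., & Welzl, E. (1985). On the number of line separations of a finite set in the plane. *Journal of Combinatorial Theory A*, 38, 15–29.

Erdős, P., Lovász, L., Simmons, A., & Straus, E. G. (1973). Dissection graphs of planar point sets. In *A survey of combinatorial theory* (pp. 139–149). North-Holland.

Falsone, A., Margellos, K., & Prandini, M. (2019). A decentralized approach to multi-agent MILPs: Finite-time feasibility and performance guarantees. *Automatica*, 103, 141–150.

Falsone, A., Molinari, F., & Prandini, M. (2020). Uncertain multi-agent MILPs: A data-driven decentralized solution with probabilistic feasibility guarantees. *Proceedings of Machine Learning Research*, 120, 1000–1009.

Garatti, S., Falsone, A., Manieri, L., Carè, A., Campi, M. C., & Prandini, M. (2026). Scenario theory for multi-criteria data-driven decision making. arXiv:2604.00553.

Gärtner, B., & Welzl, E. (2001). A simple sampling lemma: Analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 25, 569–590.

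Kontorovich, A., & Larsen, K. G. (n.d.). A fine-grained understanding of uniform convergence for halfspaces. Preprint.

Manieri, L., Falsone, A., & Prandini, M. (2023). Probabilistic feasibility in data-driven multi-agent non-convex optimization. *Annual Reviews in Control*, 56, 100925.

Matoušek, J. (2002). *Lectures on discrete geometry*. Springer.

Pantazis, G., Fele, F., & Margellos, K. (2022). On the probabilistic feasibility of solutions in multi-agent optimization problems under uncertainty. *European Journal of Control*, 63, 186–195.

Shawe-Taylor, J., Anthony, M., & Biggs, N. L. (1993). Bounding sample size with the Vapnik–Chervonenkis dimension. *Discrete Applied Mathematics*, 42, 65–73.

Tóth, G. (2001). Point sets with many k-sets. *Discrete & Computational Geometry*, 26, 187–194.

Wagner, U., & Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete & Computational Geometry*, 26, 205–219.

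Welzl, E. (2001). Entering and leaving j-facets. *Discrete & Computational Geometry*, 25, 351–364.
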